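# Competitive Measurement-Feedback Control with Corrupted Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goel and Hassibi showed that when the measurement disturbance is unrestricted, no controller has a better competitive ratio than the zero controller. We ask how many measurements an adversary must corrupt to make this true. Our adversary may replace $s+\varepsilon N$ of any $N$ consecutive measurements by arbitrary values, at times unknown to the controller. We consider stabilizable LTI plants with positive definite state cost and a minimal realization from disturbance to measurement. We find the exact threshold for $\varepsilon$ below which the zero controller can be beaten for every $s$. Below the threshold, the optimal competitive ratio is $e^{4hs+o(s)}$ if the spectral radius exceeds one, and $\Theta(s^{2k})$ if it equals one. For a stable plant it is smaller than the ratio of the zero controller by $\Theta(s^{-2k})$. The exponents $h$ and $k$ are explicit. The controllers attaining these bounds are necessarily nonlinear, and for a fixed plant they run in time polynomial in $s$. Stable plants are handled by a reduction to robust estimation in a synthetic system whose poles lie on the unit circle.

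## I. Introduction

The *competitive ratio* of a controller compares its cost, in the worst case, with that of a clairvoyant controller which knows the driving disturbance in advance. With full information, the optimal ratio is well understood [2], [3]. With measurement feedback, Goel and Hassibi [1] found that the problem collapses. Every sequence of measurements could be pure sensor noise, in which case the clairvoyant controller pays nothing. A competitive controller can therefore never act. Its ratio is infinite unless the plant is stable, and then it is the ratio of the zero controller. Goel and Hassibi turn instead to regret bounds which depend on the size of the noise.

Their argument lets the adversary falsify every measurement. Since the competitive ratio is invariant under scaling, bounding the size of the false values does not help. Bounding their *number* might. We ask how the optimal competitive ratio depends on that number.

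We allow $s+\varepsilon N$ arbitrary corruptions in every $N$ consecutive timesteps, where $s$ and $\varepsilon$ are known. We assume that the state cost is positive definite, that the plant is stabilizable, and that its realization from disturbance to measurement is minimal. To each such plant we attach a number $\delta\in[0,1]$, the smallest fraction of the time that a critical mode shows in the output. The zero controller can be beaten for every $s$ if and only if $\varepsilon<\delta/2$. In that case the optimal ratio $\rho_s$ behaves as follows, where $\rho_\infty$ is the ratio of the zero controller.

| Spectral radius | Optimal ratio $\rho_s$ | Exponent |
|---|---|---|
| $>1$ | $e^{4hs+o(s)}$ | $h$ is given by (5) |
| $=1$ | $\Theta(s^{2k})$ | $k$ is the size of the largest Jordan block on the unit circle |
| $<1$ | $\rho_\infty-\Theta(s^{-2k})$ | $2k$ is the order of flatness of the zero controller's worst frequency peak |

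The rate $h$ depends on the arithmetic of the eigenvalues. For an expanding planar rotation observed through one coordinate, it is discontinuous at every angle that is a rational multiple of $\pi$.

We also obtain an optimal data-dependent exponent. Suppose that $\varepsilon=0$, the spectral radius exceeds one, and the controller must tolerate $s$ corruptions. On instances with only $j\le s$ corruptions the best ratio is $e^{2h(s+j)+o(s)}$, and one controller attains this for all $j$. We do not determine the constants in the $\Theta$-bounds or the $o(s)$ terms.

## II. Related Work

Full-information controllers with optimal competitive ratio were derived in [2], [3], and competitive control with delayed information was studied in [4]. Regret-optimal measurement-feedback control was studied in [1], [5], [6]. These regret bounds grow with the magnitude of the sensor noise, so a single unbounded outlier makes them vacuous.

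Unbounded sparse errors are the subject of secure and robust estimation. Fawzi, Tabuada and Diggavi [7] treat a fixed set of attacked sensors. We use the coding-theoretic principle which underlies their work: correcting $s$ errors requires surviving $2s$ erasures. Kircher et al. [8] bound the error of batch estimators under outliers that are sparse in time. Chen et al. [9] give causal filters for power-bounded dynamics with Gaussian noise, when the corrupted times are random. None of these works determines the optimal cost of control under corruptions at adversarial times.

The closest technical precedents concern erasures, whose locations are known. The numbers $\delta_\lambda$ below come from the *eigenvalue cycles* of Park and Sahai [10], who used them to find the critical erasure probability of Kalman filtering. Jungers, Kundu and Heemels [11] used the Skolem–Mahler–Lech theorem to decide observability under constrained data losses. We need a quantitative form of such observability which is uniform over all error patterns (Lemma 6).

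Our budget has the form of the duration constraint used for denial-of-service attacks [12]. Our estimator is a version of Rousseeuw's least median of squares [13], computed by enumerating Chebyshev fits as in [14].

## III. Preliminaries

We consider the real system
$$x_{t+1}=Ax_t+B_uu_t+B_ww_t,\qquad y_t=Cx_t+v_t,\qquad x_0=0,$$
with $x_t\in\mathbb R^n$, $w\in\ell_2$, and cost $\sum_t (x_t^*Qx_t+|u_t|^2)$. These signals vanish for $t<0$. Throughout, we assume that

- $Q\succ0$ and $(A,B_u)$ is stabilizable;
- $(A,B_w)$ is controllable and $(A,C)$ is observable.

Since only $B_ww$ matters, we may take $B_w$ to have full column rank. *Stable* means that the spectral radius is less than one. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\ell_2$ or operator norm. Constants implied by $\lesssim$ and $\asymp$ may depend on the plant and on the parameters $\varepsilon,h'$ below, but never on $s$, $j$ or the signals.

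As in [1], define
$$\begin{bmatrix}F&G\\H&J\end{bmatrix}=\begin{bmatrix}Q^{1/2}\\C\end{bmatrix}(zI-A)^{-1}\begin{bmatrix}B_u&B_w\end{bmatrix}.$$
A controller $\pi$ is any causal map from $y$ to $u$, possibly nonlinear and time-varying. Because $H$ is strictly causal, it is equivalently a causal function of
$$\eta=y-Hu=Jw+v.$$

The benchmark $\mathrm{OPT}(w)$ is the least cost of a pair $(x,u)\in\ell_2(\mathbb Z)$ obeying the dynamics on all of $\mathbb Z$. We have
$$\mathrm{OPT}(w)\asymp\|w\|^2. \tag{1}$$
The upper bound follows by using a stabilizing state feedback, and the lower bound by solving the dynamics for $w_t$. If $A$ is stable, then $\mathrm{OPT}(w)=\langle Gw,(I+FF^*)^{-1}Gw\rangle$.

**Corruptions.** Fix $\varepsilon\in[0,1)$. For an integer $s\ge0$, a set $E\subset\mathbb Z$ is *$s$-sparse* if
$$|E\cap I|\le s+\varepsilon|I|\quad\text{for every finite interval } I\subset\mathbb Z.$$
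A signal is $s$-sparse if its support is. For $\varepsilon=0$ this means that at most $s$ measurements are corrupted in total.

Let $\mathrm{cr}_s(\pi)$ be the least $\rho$ such that the cost of $\pi$ is at most $\rho\,\mathrm{OPT}(w)$ for all $w$ and all $s$-sparse $v$. It is infinite if no such $\rho$ exists. For $0\le j\le s$, define
$$\rho_{s,j}=\inf\{\mathrm{cr}_j(\pi):\mathrm{cr}_s(\pi)<\infty\},\qquad \rho_s=\rho_{s,s}.$$
The zero controller has ratio $\rho_\infty=\sup_{w\ne0}\|Gw\|^2/\mathrm{OPT}(w)$, so $1\le\rho_{s,j}\le\rho_s\le\rho_\infty$. If $A$ is not stable, then $\rho_\infty=\infty$. If $A$ is stable, then $\rho_\infty$ is at most the value $1+\|F\|^2$ given in [1], with equality when the range of $B_w$ contains that of $B_u$.

**The synthetic system.** We isolate the modes which a controller has to track in a system
$$\xi_{t+1}=\hat A\xi_t+\hat B\hat w_t,\qquad \eta_t=\hat C\xi_t+e_t+v_t,\qquad \|e\|\lesssim\|\hat w\|. \tag{2}$$
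Here $\xi_0=0$, and every eigenvalue of $\hat A$ has modulus at least one.

If $A$ is not stable, choose coordinates with $A=\mathrm{diag}(\hat A,A_-)$, where $A_-$ is the stable part. Let $\hat B,\hat C$ be the corresponding blocks of $B_w,C$. Then (2) holds with $\hat w=w$, where $e$ is the contribution of $A_-$ to $Jw$.

If $A$ is stable, define
$$\Phi=\rho_\infty\,G^*(I+FF^*)^{-1}G-G^*G .$$
On the unit circle $G$ has full column rank, and $\Phi$ is positive semidefinite. It is singular exactly at the frequencies where the zero controller attains its worst ratio.

Suppose that $\det\Phi\not\equiv0$. The spectral factorization theorem [15], [16] applies to every real rational matrix which is bounded and positive semidefinite on the circle and is not identically singular. It gives $\Phi=W^*W$, where $W$ is real rational, analytic in $|z|\ge1$, and invertible in $|z|>1$, in both cases including $z=\infty$. With $\hat w=Ww$ we have
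$$\|Gw\|^2=\rho_\infty\mathrm{OPT}(w)-\|\hat w\|^2. \tag{3}$$
Separate the poles of $W^{-1}$ on the circle by writing
$$W^{-1}(z)=C_0(zI-\hat A)^{-1}\hat B+W_-(z).$$
Here $W_-$ is stable, the realization $(\hat A,\hat B,C_0)$ is real and minimal, and the eigenvalues of $\hat A$ are the points of the circle where $\Phi$ is singular. For a rational $M$ with no poles on the circle and Laurent expansion $\sum_{i\in\mathbb Z}M_iz^{-i}$ there, put
$$C_M=\sum_iM_iC_0\hat A^{-i}.$$
By Lemma 3 in the Appendix, (2) holds with $\hat C=C_J$.

**Visibility.** Let $d$ be the dimension of $\hat A$ and $k$ the size of its largest Jordan block. In the stable case $\|\Phi^{-1}\|=\|W^{-1}\|^2$ pointwise, so $2k$ is the highest order to which the least eigenvalue of $\Phi$ vanishes on the circle.

Let $q$ be the least positive integer such that $\lambda^q=\mu^q$ whenever the ratio of eigenvalues $\lambda,\mu$ of $\hat A$ is a root of unity. For each eigenvalue $\lambda$, define
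$$\delta_\lambda=\frac1q\min\Big\{\#\{0\le i<q:\hat C\hat A^ix\ne0\}\;:\;0\ne x\in\mathbb C^d,\ \hat A^qx=\lambda^qx\Big\}, \tag{4}$$
and let $\delta=\min_\lambda\delta_\lambda$. If $A$ is stable and $\det\Phi\equiv0$, set $\delta=0$. When $2\varepsilon<\delta$, define
$$h=\max_\lambda\frac{\log|\lambda|}{\delta_\lambda-2\varepsilon}. \tag{5}$$

If $(\hat A,\hat C)$ is observable, then $\delta>0$, and $\delta=1$ if moreover $q=1$. This observability is automatic when $A$ is not stable. When $A$ is stable and $\det\Phi\not\equiv0$, Lemma 3 shows that it holds if $J$ is injective on $\ker\Phi$ at every frequency.

## IV. Non-existence results

All of our lower bounds start from the observation in [1] that a competitive controller must be idle whenever $w=0$ can explain the measurements. In our setting,
$$\mathrm{cr}_s(\pi)<\infty\ \text{ and }\ (\eta_0,\dots,\eta_t)\text{ is $s$-sparse}\quad\Longrightarrow\quad u_t=0. \tag{6}$$
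For a randomized controller judged by its expected cost, (6) holds almost surely, so the lower bounds apply to such controllers as well.

We first show that a useful controller must be nonlinear and must depend on $s$.

**Theorem 1.** *Suppose that $\pi$ is linear and $\mathrm{cr}_1(\pi)<\infty$, or that $\mathrm{cr}_s(\pi)<\infty$ for every $s$. Then $\pi$ is the zero controller.*

*Proof.* Every history $(\eta_0,\dots,\eta_t)$ is a sum of $1$-sparse histories, and is itself $(t+1)$-sparse. Apply (6). ∎

The adversary can keep the controller idle for longer by erasing some nonzero measurements and letting the others pass for corruptions. In the next lemma $w$ may be complex, with $\mathrm{OPT}(w)=\mathrm{OPT}(\operatorname{Re}w)+\mathrm{OPT}(\operatorname{Im}w)$.

**Lemma 1.** *Let $\mathrm{cr}_s(\pi)<\infty$, $0\le j\le s$ and $T\le\infty$. Put $S=\operatorname{supp}(Jw)\cap[0,T)$.*

*(a) If $S$ is the union of an $s$-sparse set and a $j$-sparse set, then*
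$$\sum_{t<T}|(Gw)_t|^2\le \mathrm{cr}_j(\pi)\,\mathrm{OPT}(w).$$

*(b) Suppose that $|S\cap I|\le\alpha|I|+\kappa$ for all intervals $I$, and that $j\ge\kappa+2$. Then the hypothesis of (a) holds if $\alpha\le2\varepsilon$, or if $(\alpha-2\varepsilon)T\le s+j-2\kappa-2$.*

*Proof.* (a) By treating real and imaginary parts separately, we may assume that $w$ is real. Write $S=E\cup E'$, with $E$ being $s$-sparse and $E'$ being $j$-sparse. Take $v=-\mathbf 1_{E'}Jw$. Before time $T$ the signal $\eta$ is supported in $E$, so $u_t=0$ for $t<T$ by (6). The cost is therefore at least $\sum_{t<T}|(Gw)_t|^2$.

(b) Given $\vartheta\in[0,1]$, put the $i$th element of $S$ in $E'$ if $\lfloor i\vartheta\rfloor>\lfloor(i-1)\vartheta\rfloor$, and in $E$ otherwise. Then
$$|E'\cap I|\le\vartheta\alpha|I|+\kappa+1,\qquad |E\cap I|\le(1-\vartheta)\alpha|I|+\kappa+1 .$$
If $\alpha\le2\varepsilon$, take $\vartheta=1/2$. Otherwise define $\vartheta$ by
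$$\vartheta\alpha=\varepsilon+(\alpha-2\varepsilon)\frac{j-\kappa-1}{s+j-2\kappa-2}.$$
It suffices to check intervals $I\subset[0,T)$. For these the two bounds are at most $j+\varepsilon|I|$ and $s+\varepsilon|I|$. ∎

We next show that corrupting half of the measurements in which a critical mode is visible restores the full impossibility result of [1].

**Theorem 2.** *If $2\varepsilon\ge\delta$, then $\rho_s=\rho_\infty$ for all sufficiently large $s$.*

*Proof.* In the first two cases below, choose $\lambda$ with $\delta_\lambda=\delta$, and let $x$ attain the minimum in (4). The sequence $\hat C\hat A^tx$ is supported on a $q$-periodic set of density $\delta_\lambda$, and $|\hat A^tx|\asymp|\lambda|^t$.

*Case 1: $A$ is not stable.* By controllability, some complex $w$ supported in $[0,n)$ steers the uncontrolled state to $(x,0)$ at time $n$. For this $w$,
$$|\operatorname{supp}(Jw)\cap I|\le\delta_\lambda|I|+n+q,\qquad |(Gw)_t|\gtrsim|\lambda|^t\quad(t\ge n). \tag{7}$$
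Since $Gw\notin\ell_2$, Lemma 1 with $j=s$ and $T=\infty$ rules out $\mathrm{cr}_s(\pi)<\infty$ for $s\ge n+q+2$.

*Case 2: $A$ is stable and $\det\Phi\not\equiv0$.* Let $a(z)=\det(I-z^{-1}A)$. Both $a$ and $aJ$ are polynomials in $z^{-1}$ of degree at most $n$, and $a$ has no zeros on the circle. Since $z^q-\lambda^q$ has simple roots, $x=\sum_\mu x_\mu$ with $\hat Ax_\mu=\mu x_\mu$. For large $m$, set
$$p_t=\mathbf 1_{[0,m)}(t)\sum_\mu a(\mu)^{-1}\mu^tC_0x_\mu,\qquad w=ap .$$
For $n\le t<m$, Lemma 3 gives $w_t=C_0\hat A^tx$ and $(Jw)_t=\hat C\hat A^tx$. Both signals vanish for $t\ge m+n$. Hence Lemma 1 applies with $\alpha=\delta$, $\kappa=2n+q$, $T=\infty$ and $j=s\ge\kappa+2$.

The sequence $|C_0\hat A^tx|$ is periodic, and it is not identically zero by minimality. Thus $\|w\|^2\gtrsim m$. On the other hand, $W(\mu)C_0x_\mu=0$ by Lemma 3, so $W(z)C_0x_\mu$ equals $1-\mu z^{-1}$ times a stable filter. The factor $1-\mu z^{-1}$ annihilates $\mu^t\mathbf 1_{[0,m)}(t)$ except at two times. Therefore $\|Ww\|\lesssim1$. By (1) and (3), $\mathrm{cr}_s(\pi)\ge\rho_\infty-O(1/m)$. Let $m\to\infty$.

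*Case 3: $A$ is stable and $\det\Phi\equiv0$.* Clearing denominators in a rational null vector of $\Phi$ gives a nonzero finitely supported signal $p$, vanishing for $t<0$, with $\Phi p=0$. Take $w=ap$. Then $Jw$ has finite support and $\|Gw\|^2=\rho_\infty\mathrm{OPT}(w)$. Apply Lemma 1(a). ∎

## V. Competitive ratio bounded by the number of corruptions

In this section we show that below the threshold every plant has a finite competitive ratio, and we find its growth in $s$ when $A$ is not stable. The controller fits a free trajectory of (2) to a window of recent measurements, ignoring a sparse set of them. We run the trajectory backward from the present, so that the effect of $\hat w$ on the fit grows only polynomially with the length of the window.

**Theorem 3.** *Suppose that $A$ is not stable and $2\varepsilon<\delta$. Let $s\ge1$.*

*(a) Suppose the spectral radius of $A$ exceeds one. There is a constant $j_0$, equal to $0$ when $\varepsilon=0$, such that*
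$$\rho_{s,j}\gtrsim e^{2h(s+j)}\qquad(j_0\le j\le s).$$
*For every $h'>h$ there is a controller $\pi_s$ such that*
$$\mathrm{cr}_j(\pi_s)\lesssim e^{2h'(s+j)}\qquad(0\le j\le s).$$
*In particular, $\log\rho_s=4hs+o(s)$.*

*(b) If the spectral radius of $A$ equals one, then $\rho_{s,j}\asymp s^{2k}$ for all $0\le j\le s$.*

We first describe the estimator, which will also be used for stable plants. Assume that $2\varepsilon<\delta$. Put $\Gamma=1$ if all eigenvalues of $\hat A$ lie on the circle. Otherwise fix $h'>h$ and put $\Gamma=e^{h'(s+j)}$. Lemma 6 gives a window length $N\lesssim s$, independent of $j$, such that
$$|x|\lesssim\Gamma\max\{|\hat C\hat A^{-i}x|:0\le i<N,\ i\notin E\cup E'\} \tag{8}$$
for all $x$, all $s$-sparse $E$ and all $j$-sparse $E'$.

Let $\hat\xi_t$ be the $x$-component of a minimizer of
$$\min_{x\in\mathbb R^d}\ \min_{E\ s\text{-sparse}}\ \max_{i\in[0,N)\setminus E}\big|\eta_{t-i}-\hat C\hat A^{-i}x\big|_\infty , \tag{9}$$
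with ties broken by a fixed rule, and set $\hat\xi_t=0$ for $t<0$.

For fixed $E$, problem (9) is a linear program in $d+1$ variables. By (8) its feasible set contains no line, so the optimum is attained at a vertex. To solve (9), enumerate the $O(N^{d+1})$ points determined by $d+1$ constraints. Keep those whose violated lags form an $s$-sparse set, and select the best. For a fixed plant this takes $O(s^{d+2})$ arithmetic operations per timestep.

**Lemma 2.** *If $v$ is $j$-sparse with $j\le s$, then*
$$\|\hat\xi-\xi\|^2\lesssim\Gamma^2\big(s^{2k}\|\hat w\|^2+s\|e\|^2\big)\lesssim\Gamma^2s^{2k}\|\hat w\|^2 .$$

*Proof.* Fix $t$, and let $E'=\{i:v_{t-i}\neq0\}$, which is $j$-sparse. For $i\in[0,N)\setminus E'$,
$$\eta_{t-i}-\hat C\hat A^{-i}\xi_t=e_{t-i}-\sum_{l=1}^{i}\hat C\hat A^{l-1-i}\hat B\hat w_{t-l}.$$
Only negative powers of $\hat A$ occur, and $\|\hat A^{-l}\|\lesssim l^{k-1}$ for $l\ge1$. By Cauchy–Schwarz, the largest norm $R_t$ of these residuals satisfies
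$$R_t^2\lesssim N^{2k-1}\sum_{l=1}^N|\hat w_{t-l}|^2+\sum_{i=0}^{N-1}|e_{t-i}|^2 .$$
The pair $(\xi_t,E')$ is feasible in (9), so the optimal pair $(\hat\xi_t,E)$ has value at most $R_t$. Hence $|\hat C\hat A^{-i}(\hat\xi_t-\xi_t)|_\infty\le2R_t$ for $i\in[0,N)\setminus(E\cup E')$. By (8), $|\hat\xi_t-\xi_t|\lesssim\Gamma R_t$. Square and sum over $t$. ∎

*Proof of Theorem 3.* We begin with the upper bounds. Choose $K$ so that $A-B_uK$ is stable. Write $x_t=\chi_t+(\xi_t,\xi^-_t)$, where $\chi$ is the known response of the state to $u$, and $\xi^-$ is the response of the stable block to $w$. Set
$$u_t=-K\big(\chi_t+(\hat\xi_t,0)\big)=-Kx_t+K(\xi_t-\hat\xi_t,\ \xi_t^-).$$
The state then follows the stable dynamics $A-B_uK$, driven by $w$, $\xi-\hat\xi$ and $\xi^-$. Since $\|\xi^-\|\lesssim\|w\|$, the cost is $\lesssim\|w\|^2+\|\hat\xi-\xi\|^2$. Lemma 2 and (1) give $\mathrm{cr}_j\lesssim\Gamma^2s^{2k}$ for all $j\le s$. This is the upper bound in (b). For (a), run the construction with an exponent strictly between $h$ and $h'$, which absorbs the factor $s^{2k}$.

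For the lower bound in (a), let $\lambda$ attain the maximum in (5), and take the corresponding disturbance from (7). Put $\kappa=n+q$ and
$$T=\Big\lfloor\frac{s+j-2\kappa-2}{\delta_\lambda-2\varepsilon}\Big\rfloor .$$
If $T\le n$, then $s+j$ is bounded, and the claim follows from $\rho_{s,j}\ge1$. Otherwise Lemma 1 applies for $j\ge\kappa+2$. When $\varepsilon=0$ it applies for every $j$, because $|S|\le s+j$. The term $t=T-1$ gives $\rho_{s,j}\gtrsim|\lambda|^{2T}\gtrsim e^{2h(s+j)}$.

For the lower bound in (b), let $\lambda$ be an eigenvalue of $\hat A$ with a Jordan block of size $k$. The realization of $G$ is minimal, so $G$ has a pole of order exactly $k$ at $\lambda$. The pole of $J$ there has order at most $k$. For large $s$, Lemma 4 with $(X,Y)=(G,J)$ gives $w\ne0$ such that $Jw$ is supported in $[0,s)$ and $\|Gw\|\gtrsim s^k\|w\|$. Apply Lemma 1(a) and (1). For bounded $s$, use $\rho_{s,j}\ge1$. ∎

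## VI. Competitive ratio below that of the zero controller

For a stable plant a finite ratio is free, and the difficulty is to improve on $\rho_\infty$. A controller which acts on its estimate with full gain may lose more through estimation error than it gains.

Identity (3) resolves this. The margin by which the zero controller beats its own worst case is $\|\hat w\|^2$. By Lemma 2, the same quantity bounds the estimation error, up to a factor of order $s^{2k}$. A gain of order $s^{-2k}$ is therefore small enough for the margin to pay for the error. This turns out to give the optimal order of improvement.

**Theorem 4.** *Suppose that $A$ is stable and $2\varepsilon<\delta$. Then for all $s\ge1$ and $0\le j\le s$,*
$$\rho_\infty-\rho_{s,j}\asymp s^{-2k}.$$

*Proof.* Let $g=F^*Gw$, which is half the gradient of the cost with respect to $u$ at $u=0$. It depends on future disturbances, but it has the causal estimate $\hat g_t=C_{F^*G}\,\hat\xi_t$. By Lemma 3, and Lemma 2 with $\Gamma=1$, there is a constant $c_1\ge1$ such that
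$$\|\hat g-g\|^2\le c_1s^{2k}\|\hat w\|^2$$
whenever $v$ is $s$-sparse. Define the controller by
$$u=-\tau\hat g,\qquad \tau=\min\Big\{\frac1{1+\|F\|^2},\ \frac1{2c_1s^{2k}}\Big\}.$$
Its cost is
$$\begin{aligned}\|Fu+Gw\|^2+\|u\|^2&\le\|Gw\|^2-2\tau\langle\hat g,g\rangle+\tau\|\hat g\|^2\\&=\|Gw\|^2-\tau\|g\|^2+\tau\|\hat g-g\|^2\\&\le\rho_\infty\mathrm{OPT}(w)-\tfrac12\|\hat w\|^2-\tau\|g\|^2,\end{aligned}$$
where the last step uses (3).

We claim that $\Phi+G^*FF^*G$ is positive definite on the circle. First, $\rho_\infty>1$: if $\rho_\infty=1$, then $\Phi\preceq0$, so $\Phi\equiv0$ and $\delta=0$. Now suppose that $\Phi b=0$ and $F^*Gb=0$ at some frequency. Then $(I+FF^*)^{-1}Gb=Gb$, so
$$0=b^*\Phi b=(\rho_\infty-1)|Gb|^2,$$
and hence $b=0$. This proves the claim.

By compactness of the circle, $\|\hat w\|^2+\|g\|^2\gtrsim\|w\|^2\gtrsim\mathrm{OPT}(w)$. Since $\tau\le1/2$, we obtain
$$\rho_\infty-\rho_{s,j}\ge\rho_\infty-\rho_s\gtrsim\tau\gtrsim s^{-2k}.$$

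For the reverse inequality we may assume that $s$ is large. Apply Lemma 4 to $(X,Y)=(W^{-1},JW^{-1})$, at a point of the circle where $W^{-1}$ has a pole of order $k$. Let $f$ be the resulting input and put $w=W^{-1}f$. Then $w$ and $Jw$ are supported in $[0,s)$, and $\|Ww\|\lesssim s^{-k}\|w\|$. Lemma 1(a), (1) and (3) give $\rho_{s,j}\ge\rho_\infty-O(s^{-2k})$. ∎

Theorems 2–4 together show that $\rho_s<\rho_\infty$ for every $s$ if and only if $2\varepsilon<\delta$.

The uncorrupted measurements need not be exact. An additional noise $v'\in\ell_2$ can be included in $e$ in Lemma 2. After adjusting constants, this adds an $s$-dependent multiple of $\|v'\|^2$ to each cost bound.

The results also cover a scale-invariant version of the pathlength of $v$, namely its number of jumps. This models a sensor bias which changes occasionally by arbitrary amounts. Let $D=1-z^{-1}$.

**Corollary 1.** *Require $Dv$, rather than $v$, to be sparse in the definition of $\mathrm{cr}_s$. Then Theorems 2–4 hold with $\hat C$ replaced by $\hat C(I-\hat A^{-1})$. If $1$ is not an eigenvalue of $\hat A$, the threshold and exponents are unchanged. If it is, then $\rho_s=\rho_\infty$ for all large $s$.*

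*Proof.* Since $D$ is causally invertible, the controller equivalently observes $D\eta=DJw+Dv$. By (2),
$$(D\eta)_t=\hat C(I-\hat A^{-1})\xi_t+\big[(De)_t+\hat C\hat A^{-1}\hat B\hat w_{t-1}\big]+(Dv)_t .$$
This again has the form (2). The proofs apply with $DJ$ in place of $J$, with each transient in Theorem 2 lengthened by one step. If $I-\hat A^{-1}$ is invertible, it maps each eigenspace of $\hat A^q$ onto itself, so every $\delta_\lambda$ is unchanged. Otherwise $\delta_1=0$. ∎

## VII. Examples

We evaluate the threshold and exponents in three systems.

**A scalar plant.** Let $x_{t+1}=ax_t+u_t+w_t$ and $y_t=x_t+v_t$, with $Q=1$ and $a\ne0$. For $|a|<1$ we have
$$\Phi=\frac{|F|^2\,(\|F\|^2-|F|^2)}{1+|F|^2},$$
which has a single double zero on the circle. In all cases $\delta=k=1$. For $\varepsilon<1/2$,
$$\rho_s=\begin{cases}1+(1-|a|)^{-2}-\Theta(s^{-2}),&|a|<1,\\ \Theta(s^2),&|a|=1,\\ |a|^{4s/(1-2\varepsilon)+o(s)},&|a|>1.\end{cases}$$

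**The double integrator.** Consider the plant simulated in [1], with the position measured. Here $\delta=1$ and $k=2$. Thus $\rho_s=\Theta(s^4)$ for every $\varepsilon<1/2$, whereas $\rho_s=\infty$ for large $s$ if $\varepsilon\ge1/2$. A nonlinear controller can remain competitive when 49% of all measurements are false, while no linear controller tolerates even one.

**A rotation.** Let $A$ be $a>0$ times the rotation of the plane by $\theta\in(0,\pi)$, with $B_u=B_w=Q=I$ and $C=[1\ \ 0]$. If $a\ge1$, then $\hat A=A$. If $a<1$, then $\Phi$ is diagonal in an orthonormal eigenbasis of $A$, and $\hat A$ has the simple eigenvalues $e^{\pm i\theta}$.

In either case, the outputs in (4) are, up to a positive factor, the nonzero sequences $\alpha e^{i\theta t}+\beta e^{-i\theta t}$. If $\theta/\pi=p/q$ in lowest terms, such a sequence can vanish on one residue class modulo $q$ and on no more. Hence $\delta=1-1/q$. If $\theta/\pi$ is irrational, then $\delta=1$. For $a>1$ and $\varepsilon=0$,
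$$\lim_{s\to\infty}\frac{\log\rho_s}{s}=\begin{cases}\dfrac{q}{q-1}\,4\log a,&\theta/\pi=p/q,\\[2mm] 4\log a,&\theta/\pi\text{ irrational.}\end{cases}$$
At a right angle the exponent is twice its generic value, and the threshold for $\varepsilon$ falls from $1/2$ to $1/4$.

## VIII. Appendix

### A. Lemmas on poles on the unit circle

**Lemma 3.** *Let $A$ be stable with $\det\Phi\not\equiv0$, and let $M$ be a fixed rational matrix with no poles on the circle. For every $\hat w\in\ell_2$ vanishing at negative times, the signal $w=W^{-1}\hat w$ and the state $\xi$ in (2) satisfy*
$$\|Mw-C_M\xi\|\lesssim\|\hat w\|.$$
*Moreover, if $\hat Ax=\mu x$, then $C_Mx=M(\mu)C_0x$ and $W(\mu)C_0x=0$.*

*Proof.* The coefficients $M_i$ decay exponentially, while $\hat A^{i}$ and $\xi_i$ grow at most polynomially in $|i|$. All the series below therefore converge. Since $w=C_0\xi+W_-\hat w$,
$$(Mw-C_M\xi)_t=\sum_iM_iC_0(\xi_{t-i}-\hat A^{-i}\xi_t)+(MW_-\hat w)_t .$$
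The signal $t\mapsto\xi_{t-i}-\hat A^{-i}\xi_t$ is the convolution of $\hat w$ with $|i|$ coefficients, each of norm $\lesssim|i|^{k-1}$. Its $\ell_2$ norm is thus $\lesssim|i|^k\|\hat w\|$. Summing over $i$ proves the inequality.

The identity $C_Mx=M(\mu)C_0x$ follows from the definition of $C_M$. Finally, take $M=W$ and let $\hat w$ be an impulse. The inequality shows that $C_W\hat A^t\hat B$ is square summable. All eigenvalues of $\hat A$ lie on the circle, so this sequence is zero. Controllability gives $C_W=0$, and hence $W(\mu)C_0x=0$. ∎

**Lemma 4.** *Let $X,Y$ be fixed proper rational matrices with the same number of columns, viewed as causal filters, and let $|\lambda|=1$. Suppose that at $\lambda$ the matrix $X$ has a pole of order exactly $k$, and $Y$ a pole of order at most $k$. For all large $s$ there is a finitely supported complex input $f\ne0$, vanishing at negative times, such that $Xf$ and $Yf$ are supported in $[0,s)$ and $\|f\|\lesssim s^{-k}\|Xf\|$.*

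*Proof.* Choose a scalar polynomial $b$ in $z^{-1}$, with a zero of order exactly $k$ at $\lambda$, such that $P=bX$ and $bY$ are polynomials in $z^{-1}$. Choose a unit vector $c$ with $P(\lambda)c\ne0$, and a nonzero smooth function $\varphi$ supported in $[0,1/2]$. Set
$$p_t=\varphi(t/s)\lambda^tc,\qquad f=bp .$$
The support conditions hold for large $s$. By smoothness, $\|(1-\lambda z^{-1})^ip\|\lesssim s^{-i}\|p\|$ for $i\le k$. Hence $\|f\|\lesssim s^{-k}\|p\|$. Since $1-\lambda z^{-1}$ divides $P(z)-P(\lambda)$, we also have
$$\|Xf\|=\|Pp\|\ge\big(|P(\lambda)c|-O(1/s)\big)\|p\|. \qquad∎$$

### B. Observability outside a sparse set

The first lemma is a weak but uniform form of the Skolem–Mahler–Lech theorem. We include the standard differencing proof.

**Lemma 5.** *Let $a_m=\sum_iP_i(m)\mu_i^m$, where the $P_i$ are nonzero polynomials, the $\mu_i$ are nonzero, and no ratio $\mu_i/\mu_l$ with $i\ne l$ is a root of unity. Call $r=\sum_i(1+\deg P_i)\ge1$ its order. For each $\gamma>0$ there is $N_0(r,\gamma)$ such that $a$ has fewer than $\gamma N$ zeros in $[0,N)$ whenever $N\ge N_0$.*

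*Proof.* We use induction on $r$. If $r=1$, there are no zeros. Suppose that $r>1$ and that there are at least $\gamma N$ zeros, with $N\ge4/\gamma$. At least $\gamma N/4$ of the gaps between consecutive zeros have length at most $2/\gamma$. Some length $l$ therefore occurs at least $\gamma^2N/8$ times.

The sequence $a_{m+l}-\mu_1^la_m$ then has at least $\gamma^2N/8$ zeros in $[0,N)$. Its order is exactly $r-1$, because $\mu_i^l\ne\mu_1^l$ for $i\ne1$. By induction, $N<N_0(r-1,\gamma^2/8)$. ∎

**Lemma 6.** *Suppose that $2\varepsilon<\delta$, and let $h'>h$. For each $s\ge1$ there is $N\lesssim s$ with the following property. For all $x\in\mathbb R^d\setminus\{0\}$, all $0\le j\le s$, all $s$-sparse $E$ and all $j$-sparse $E'$, some $i\in[0,N)\setminus(E\cup E')$ satisfies*
$$|\hat C\hat A^{-i}x|\gtrsim e^{-h'(s+j)}|x|.$$
*If all eigenvalues of $\hat A$ lie on the circle, the exponential factor can be omitted.*

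*Proof.* Choose $\gamma>0$ so small that $h'(\delta_\lambda-2\varepsilon-\gamma)>\log|\lambda|$ for every eigenvalue $\lambda$. In particular, $\delta-\gamma>2\varepsilon$.

*Step 1: one block.* We show that there are constants $\ell$ and $c>0$ such that every $x\ne0$ has an eigenvalue $\lambda$ with
$$\#\{0\le i<\ell:|\hat C\hat A^{-i}x|\ge c|x|\}\ge(\delta_\lambda-\gamma)\ell, \tag{10}$$
$$|\hat A^{-\ell}x|\ge e^{-h'(\delta_\lambda-2\varepsilon-\gamma)\ell}|x|. \tag{11}$$

Let $\Pi_\lambda$ be the spectral projections of $\hat A$, and choose $\lambda$ with $|\Pi_\lambda x|\ge|x|/d$. Then
$$|\hat A^{-\ell}x|\gtrsim|\hat A^{-\ell}\Pi_\lambda x|\gtrsim\ell^{-k}|\lambda|^{-\ell}|x|,$$
which gives (11) for all large $\ell$.

Since $\Pi_\lambda x\ne0$, some polynomial in $\hat A^q$ maps $x$ to a vector $x'\ne0$ with $\hat A^qx'=\lambda^qx'$. By (4), $\hat C\hat A^{-i}x'\ne0$ for at least $q\delta_\lambda$ residues $i$ modulo $q$. For each of them, some coordinate of the sequence $m\mapsto\hat C\hat A^{-i-qm}x$ is not identically zero.

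That coordinate is an exponential polynomial of order at most $d$. By the choice of $q$, no two of its distinct bases have a root of unity as their ratio. Take $\ell$ to be a large multiple of $q$, independent of $x$. Lemma 5 then shows that at least $(\delta_\lambda-\gamma)\ell$ of the vectors $\hat C\hat A^{-i}x$, $0\le i<\ell$, are nonzero.

The $\lceil(\delta_\lambda-\gamma)\ell\rceil$th largest of their norms is therefore positive on the compact set $\{x:|x|=1,\ |\Pi_\lambda x|\ge1/d\}$. It is also continuous in $x$, which gives (10).

*Step 2: chaining blocks.* Put $x_b=\hat A^{-b\ell}x$. Let $\lambda_b$ be the eigenvalue assigned to $x_b$ in Step 1, and put $m_b=(\delta_{\lambda_b}-2\varepsilon-\gamma)\ell$. Let $B$ be the least integer with $m_0+\dots+m_{B-1}>s+j$. The $m_b$ are bounded below by a positive constant, so $B\lesssim s$.

By (11) and the minimality of $B$, we have $|x_b|\ge e^{-h'(s+j)}|x|$ for all $b<B$. By (10), the number of $i\in[0,B\ell)$ with $|\hat C\hat A^{-i}x|\ge ce^{-h'(s+j)}|x|$ is at least
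$$\sum_{b<B}(m_b+2\varepsilon\ell)>s+j+2\varepsilon B\ell\ge|(E\cup E')\cap[0,B\ell)| .$$
One of these indices lies outside $E\cup E'$.

*Step 3: eigenvalues on the circle.* Write $\hat A=VU$, where $V$ is diagonalizable, $U$ is unipotent, and the two commute. All integer powers of $V$ are uniformly bounded. Hence $|x_b|\gtrsim|f(b)|\,|x|$, where
$$f(b)=\langle U^{-b\ell}x,x\rangle/|x|^2$$
is a polynomial of degree less than $k$ with $f(0)=1$. Write $f(b)=\prod_\nu(1-b/z_\nu)$.

Choose $\alpha\in(0,1)$ with $(1-2k\alpha)(\delta-\gamma)>2\varepsilon$, and let $B$ be a positive integer. All but at most $k(2\alpha B+1)$ of the integers $b\in[0,B)$ are at distance at least $\alpha B$ from every $z_\nu$. For these $b$,
$$|1-b/z_\nu|\ge\frac{|z_\nu-b|}{|z_\nu-b|+B}\ge\frac\alpha2,$$
so $|x_b|\gtrsim|x|$. By (10), at least $\big((1-2k\alpha)B-k\big)(\delta-\gamma)\ell$ indices $i\in[0,B\ell)$ satisfy $|\hat C\hat A^{-i}x|\gtrsim|x|$. When $B$ is a sufficiently large constant multiple of $s$, this number exceeds $2s+2\varepsilon B\ell$, so one of these indices again lies outside $E\cup E'$. ∎
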